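# Distributed approximate subgradient method with Byzantine functional constraints: the sharp fault threshold under linear regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a convex function over a compact convex set, subject to convex constraints held by $m$ agents. A fixed but unknown set of at most $q$ agents is Byzantine and may answer arbitrarily. The honest agents return values and approximate subgradients of norm at most $D$, and their constraints satisfy the usual mean-square linear regularity condition with constant $c$. We prove that all problems in this class can be solved to arbitrary accuracy if and only if $\gamma:=qcD^2/m<1$. Below this threshold, a randomized method with subgradient tolerance proportional to $\delta$ finds a $\delta$-solution in $O(qcD^2(1-\gamma)^{-5}\delta^{-2})$ expected rounds, for fixed confidence, diameter and Lipschitz constant of the objective. The bound is independent of the dimension, and its order in $\delta$ is optimal among such bounds. No smoothness, strong convexity or Slater point is needed.

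**Keywords:** approximate subgradient; functional constraints; Byzantine agents; linear regularity; convergence rate

**Mathematics Subject Classification:** 65K05, 68W15, 90C25

## 1. Introduction

Equip $\mathbb R^k$ with its Euclidean inner product and norm, and fix integers $m>q\ge1$. A server holds a convex function $\phi:\mathbb R^k\to\mathbb R$ and a simple compact convex set $X_0$, and it communicates with $m$ agents. An unknown set $H$ of at least $m-q$ agents is honest, and each $i\in H$ holds a convex function $g_i:\mathbb R^k\to\mathbb R$. We study the problem

$$
\begin{aligned}&\text{minimize}&&\phi(x),\\&\text{subject to}&&x\in X:=X_0\cap\bigcap_{i\in H}\{g_i\le0\}.\end{aligned}\tag{1.1}
$$

Its solution set and optimal value are written $X^*$ and $\phi^*$. The agents outside $H$ are *Byzantine*: they may collude, and their answers need not come from any function.

When all agents are honest, Pioon, Petrot and Nimana [1] solve (1.1) by alternating an objective step with an average of feasibility steps along approximate subgradients. They prove convergence when the subgradient errors are summable and

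$$
\operatorname{dist}^2(x,X)\le\frac cm\sum_{i\in H}(g_i^+(x))^2\qquad(x\in X_0),\tag{1.2}
$$

where $g_i^+=\max\{g_i,0\}$. The same linear regularity condition underlies the random feasibility methods of [2–5], all of which rely on truthful answers. This raises the question of how wrong the constraint information can be before exact optimization becomes impossible. We show that (1.2) alone allows a fixed fraction of the agents to make arbitrary errors forever.

Several neighbouring problems have been solved. For sums of differentiable convex costs, Gupta and Vaidya [6] characterize exact resilience by a redundancy property, using an algorithm that searches through subsets of agents. A norm-based filter avoids this search under smoothness and strong convexity hypotheses [7]. Closest to our setting, Zhu, Lin, Velasquez and Liu [8] combine regularity and redundancy to find the common point of the honest sets, when that point is unique and there is no objective. Quantile methods [9] treat corrupted linear equations. For explicitly given constraints, one can enumerate solutions with few violations, in time exponential in $k$ [10]. If a ball inside $X$ is known, counting violations gives a membership oracle, and [11] then applies with a number of queries polynomial in $k$.

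An objective makes the problem harder than feasibility. Near a solution, the feasibility step must balance the objective step, and a lie no larger than an honest reply can shift that balance. Discarding the largest violations therefore fails even when $q/m$ is tiny (Example 5.1).

Let $D$ bound the honest subgradients and put $\gamma=qcD^2/m$. Under (1.2), we prove the following.

- If $\gamma<1$, a randomized approximate subgradient method solves (1.1) to any accuracy $\delta$ with high probability (Theorem 4.4). If $\gamma\ge1$, no method does so on all instances (Theorem 4.6).
- For fixed confidence, diameter and Lipschitz constant of $\phi$, the expected number of rounds is $O(qcD^2(1-\gamma)^{-5}\delta^{-2})$ in every dimension (Theorem 4.7). With sampling, the work per agent depends only logarithmically on $q$ (Corollary 4.9).
- If (1.2) holds for all $m$ constraints and any $q$ replies may be corrupted in each round, the threshold is $2qcD^2<m$. Our bound in this case is independent of the dimension but only quasi-polynomial (Theorem 4.10).

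We know of no earlier method for (1.1) with a polynomial, dimension-free bound.

The method treats each reply as a claim that some affine function is nonpositive on $X$. The server audits a claim by maximizing that function over $X$, with the liars taking part in the audit too. A true claim is never refuted. A false claim survives only if it is defended by another claim whose error is larger by a factor of about $1/\gamma$. Since errors are bounded, repeated audits must expose someone. The full tree of audits is too large, so we explore it by a branching process that is supercritical on false claims and subcritical in cost.

The inner routine combines exact penalization [12] with an accuracy certificate in the sense of [13]. Removing an exposed agent and restarting is the idea of player elimination [14], and forcing one false claim to produce another is familiar from interactive proofs [15]. The new ingredients are the growth of the error under (1.2) and the branching rule.

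Section 2 collects standard facts, and Section 3 gives the method and its hypotheses. Section 4 contains the proofs, Section 5 works out three examples, and Section 6 concludes.

## 2. Preliminaries

For a convex function $g$ and $\epsilon\ge0$, the $\epsilon$-subdifferential $\partial_\epsilon g(x)$ consists of the vectors $d$ such that

$$g(u)\ge g(x)+\langle d,u-x\rangle-\epsilon\qquad\text{for all }u\in\mathbb R^k.$$

It contains $\partial g(x)$ and is uniformly bounded for $x$ in a bounded set. We write $P_C$ for the projection onto a closed convex set $C$.

Suppose that $\operatorname{diam}X_0\le R$, $x_1\in X_0$ and $x_{n+1}=P_{X_0}(x_n-\alpha w_n)$, where the $w_n$ are arbitrary vectors of norm at most $G$. Expanding $\|x_{n+1}-u\|^2$ and summing gives the standard inequality [16]

$$
\frac1T\sum_{n=1}^T\langle w_n,x_n-u\rangle\le\frac{R^2}{2\alpha T}+\frac{\alpha G^2}2\qquad(u\in X_0).\tag{2.1}
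$$

If $Z$ is a Poisson variable with mean $\mu$ and $0\le p\le1$, then

$$\mathbb E(1-p)^Z=e^{-\mu p}.\tag{2.2}$$

Finally, let $S$ be a sum of independent $[0,1]$-valued variables, and let $\gamma,\theta>0$ satisfy $\gamma+\theta\le1$. The Chernoff and Bernstein inequalities give

$$
\begin{aligned}
\mathbb P(S<(1-\theta)\mu)&\le e^{-\theta^2\mu/2}&&\text{if }\mathbb ES\ge\mu,\\
\mathbb P(S>(\gamma+\theta)\mu)&\le e^{-\theta^2\mu/2}&&\text{if }\mathbb ES\le\gamma\mu.
\end{aligned}\tag{2.3}
$$

## 3. Algorithm and assumptions

The server knows $q$, $c$, $D$, a bound $R$ on the diameter of $X_0$, and a bound $B$ on the subgradients of $\phi$. We also allow (1.2) to fail within a known distance $r\ge0$ of $X$. The setting of the introduction is $r=0$.

Replacing $g_i$, $\epsilon$, $c$ by $g_i/D$, $\epsilon/D$, $cD^2$ leaves $X$, $\gamma$ and $\sqrt c\,\epsilon$ unchanged. **We therefore take $D=1$ from now on.** Put

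$$
\omega=\frac cm,\qquad\gamma=q\omega,\qquad\rho=\frac{1-\gamma}8,\qquad
\Lambda=\{\lambda\in[0,\omega]^m:\|\lambda\|^2\le\omega\}.
$$

In one *round*, the server broadcasts a point $x\in X_0$ and agent $i$ replies with a pair $(v_i,d_i)$. An honest agent sends $v_i=g_i^+(x)$ and any $d_i\in\partial_\epsilon g_i^+(x)$. The Byzantine agents know all the data and all past random draws, but not future draws.

The server replaces a reply by $(0,0)$ if it is missing, if $v_i\notin[0,R]$, if $\|d_i\|>1$, or if the agent has been dismissed. The *cut* of the resulting reply is

$$\ell_i(u)=v_i-\epsilon+\langle d_i,u-x\rangle.$$

Every cut is $1$-Lipschitz and is at most $2R$ on $X_0$.

---

**Algorithm 1: Weighted approximate subgradient run.**

**Initialization:** Take an accuracy $\eta>0$ and a convex function $\psi$ whose subgradients on $X_0$ have norm at most $1$. Put $T=\lceil16cR^2/\eta^2\rceil$ and $\alpha=R/(2\sqrt{cT})$. Choose $x_1\in X_0$.

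**Iterative step:** For $n=1,\dots,T$, perform a round at $x_n$, obtaining replies $(v_{n,i},d_{n,i})$ and cuts $\ell_{n,i}$. Choose

$$s_n\in\partial\psi(x_n),\qquad\lambda_n\in\operatorname*{argmax}_{\lambda\in\Lambda}\langle\lambda,v_n\rangle,$$

and set

$$x_{n+1}=P_{X_0}\Big(x_n-\alpha\Big(s_n+\sum_{i=1}^m\lambda_{n,i}d_{n,i}\Big)\Big).$$

**Output:** The number $U=r+\min_{n\le T}\{\psi(x_n)+\langle\lambda_n,v_n\rangle\}$ and an iterate $\hat x$ attaining the minimum.

---

The main method uses the coefficients $a_0=1$ and $a_s=2\rho^{-s}$ for $s\ge1$.

---

**Algorithm 2: Audited approximate subgradient method.**

**Initialization:** Take $\delta>0$ and $\zeta\in(0,1)$. Put $\tau_0=\delta/(4B)$ and $K=\lceil4(q+\ln(1/\zeta))/\rho^2\rceil$.

**Iterative step:** Perform $K$ epochs. Each epoch makes a *main run* of Algorithm 1 with $\psi=\phi/(2B)$ and $\eta=\rho\tau_0$, and then applies $\mathrm{Check}(\tau_0)$ to it.

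**Procedure $\mathrm{Check}(\tau)$**, applied to a completed run of length $T$:

1. For each $(n,i)$ with $\lambda_{n,i}>0$ and each integer $s\ge0$, put
$$\tau_{n,i,s}=\frac{(1-\rho)\tau}{q\lambda_{n,i}\rho^s}.$$
If $\tau_{n,i,s}\le2R$, schedule a Poisson number, with mean $a_s/(qT)$, of *audits* of $\ell_{n,i}$ at level $\tau_{n,i,s}$. These numbers are drawn independently, after the run has ended.
2. Perform the scheduled audits one after another. To audit $\ell_{n,i}$ at level $\tau'$, run Algorithm 1 with $\psi=-\ell_{n,i}$ and $\eta=\rho\tau'$. If its output satisfies $U<0$, dismiss agent $i$ permanently and end the epoch. Otherwise, apply $\mathrm{Check}(\tau')$ to this new run.

**Output:** The point $\hat x$ of the main run with the smallest $U$.

---

**Remark 3.1.** (i) One may take $\lambda_{n,i}=\min\{\omega,\beta v_{n,i}\}$, increasing $\beta$ until $\|\lambda_n\|^2=\omega$ or all nonzero entries reach $\omega$. Thus $\lambda_n$ is found by sorting.

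(ii) Since $\lambda_{n,i}\le\omega$, we have

$$\tau_{n,i,s}\ge\frac{1-\rho}{\gamma}\,\tau,\qquad\text{where }\frac{1-\rho}\gamma>1\text{ if }\gamma<1.\tag{3.1}$$

Levels never exceed $2R$, so the recursion has bounded depth.

**Assumption 3.2.** *The set $X$ is nonempty and $\operatorname{diam}X_0\le R$. For $x\in X_0$ and $i\in H$, the elements of $\partial\phi(x)$ have norm at most $B$, and those of $\partial_\epsilon g_i^+(x)$ have norm at most $1$.*

**Assumption 3.3.** *Inequality (1.2) holds, with $c\ge1$, at every $x\in X_0$ with $\operatorname{dist}(x,X)>r$.*

**Assumption 3.4.** *We have $\gamma<1$, $\delta\le BR$ and $r+\sqrt c\,\epsilon\le\rho\delta/(8B)$.*

We call $x\in X_0$ a *$\delta$-solution* if

$$\phi(x)+2B\operatorname{dist}(x,X)\le\phi^*+\delta.$$

Since $\phi(x)\ge\phi^*-B\operatorname{dist}(x,X)$, this implies $|\phi(x)-\phi^*|\le\delta$ and $\operatorname{dist}(x,X)\le\delta/B$.

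**Proposition 3.5.** *Under Assumptions 3.2 and 3.3, and as long as no honest agent has been dismissed, every round is* regular *in the following sense. There is a set $J$ of at most $q$ indices such that:*

*(i) for $i\notin J$, we have $\ell_i\le0$ on $X$ and $0\le v_i\le\operatorname{dist}(x,X)$;*

*(ii) if $\operatorname{dist}(x,X)>r$, then $\operatorname{dist}^2(x,X)\le\omega\sum_{i\notin J}v_i^2$.*

*Proof.* Let $J$ be the complement of $H$. For $i\in H$, the function $g_i^+$ is $1$-Lipschitz on $X_0$ and vanishes on $X$. Hence $v_i\le\operatorname{dist}(x,X)\le R$, and the server leaves the reply unchanged. Also $\ell_i\le g_i^+$, which proves (i). Part (ii) is Assumption 3.3. □

**Remark 3.6.** Suppose instead that, as in [1], regularity is assumed for a nominal family of all $m$ constraints, and that $q$ replies are then corrupted. Deleting $q$ terms lowers $\sum_i(g_i^+(x))^2$ by at most $q\operatorname{dist}^2(x,X)$. If $qc<m$, rounds are therefore regular with $c$ replaced by $\tilde c=mc/(m-qc)$. The condition $q\tilde c/m<1$ reads $2qc<m$.

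## 4. Convergence results

We first analyse one run and one check, then prove convergence, and finally count rounds. Assumptions 3.2–3.4 are in force unless stated otherwise, and $x^*\in X^*$ is fixed.

### 4.1. Technical lemmas

The first lemma shows that the liars cannot make $U$ too small.

**Lemma 4.1.** *If all rounds of a run of Algorithm 1 are regular, then*

$$\min_X\psi\le\psi(\hat x)+\operatorname{dist}(\hat x,X)\le U.$$

*Consequently, Algorithm 2 dismisses only Byzantine agents, each at most once, and all its rounds are regular.*

*Proof.* The first inequality holds because $\psi$ is $1$-Lipschitz on $X_0$. For the second, it suffices to show that $t:=\operatorname{dist}(x_n,X)$ is at most $r+\langle\lambda_n,v_n\rangle$.

This is clear if $t\le r$. Otherwise $S:=\sum_{i\notin J}v_{n,i}^2\ge t^2/\omega$. Define $\lambda_i=tv_{n,i}/S$ for $i\notin J$ and $\lambda_i=0$ for $i\in J$. Then

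$$0\le\lambda_i\le t^2/S\le\omega,\qquad\|\lambda\|^2=t^2/S\le\omega,\qquad\langle\lambda,v_n\rangle=t.$$

Thus $\lambda\in\Lambda$, and $\langle\lambda_n,v_n\rangle\ge t$.

Now consider a dismissal, assuming that no honest agent was dismissed before it. The audited cut $\ell$ satisfies $\min_X(-\ell)\le U<0$, so it is positive somewhere on $X$. Honest cuts are nonpositive on $X$, and the cuts of previously dismissed agents equal $-\epsilon$. The author of $\ell$ is therefore Byzantine and not yet dismissed. Induction and Proposition 3.5 finish the proof. □

For a completed run, define

$$\Delta(u)=\frac1T\sum_{n=1}^T\sum_{i=1}^m\lambda_{n,i}\ell_{n,i}(u).$$

The next lemma shows that $U$ can be too large only if the run contains false cuts.

**Lemma 4.2.** *If $r+\sqrt c\,\epsilon\le\eta/2$, then for arbitrary replies*

$$U\le\psi(u)+\Delta(u)+\eta\qquad(u\in X_0).$$

*Proof.* We have $\sum_i\lambda_{n,i}\le\sqrt{m\omega}=\sqrt c$. Hence $w_n:=s_n+\sum_i\lambda_{n,i}d_{n,i}$ has norm at most $2\sqrt c$. By convexity and the definition of a cut,

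$$\psi(x_n)+\langle\lambda_n,v_n\rangle\le\psi(u)+\sum_i\lambda_{n,i}\ell_{n,i}(u)+\langle w_n,x_n-u\rangle+\sqrt c\,\epsilon.$$

Average over $n$ and add $r$. By (2.1), the average of $\langle w_n,x_n-u\rangle$ is at most $2R\sqrt{c/T}\le\eta/2$. □

By (3.1), every run in Algorithm 2 has $\eta\ge\rho\tau_0$. Assumption 3.4 therefore makes Lemma 4.2 applicable to all of them.

The central estimate bounds the probability of exposing a liar, uniformly in the depth of the recursion. Put

$$p(\sigma)=\min\Big\{\frac{\rho^2}2(\sigma-1)^+,\ \rho\Big\}.$$

**Lemma 4.3.** *Suppose that a completed run has regular rounds and satisfies $\Delta(x^*)\ge(\sigma-\rho)\tau$, where $\tau_0\le\tau\le2R$. Then, conditionally on the past, $\mathrm{Check}(\tau)$ produces a dismissal with probability at least $p(\sigma)$.*

*Proof.* We first show that

$$\sum_{s\ge0}a_s\,p(\rho^sy)\ge\frac{\rho^2}2(y-1)^+\qquad(y\in\mathbb R).\tag{4.1}$$

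If $y\le2/\rho$, the term $s=0$ equals the right side. Otherwise choose $s\ge1$ with $2<\rho^sy\le2/\rho$. Then

$$a_s\,p(\rho^sy)=\rho^{2-s}(\rho^sy-1)\ge\rho^2y/2,$$

which proves (4.1).

We now use downward induction on the level. By (3.1), we may assume the lemma for every level that $\mathrm{Check}(\tau)$ can schedule. This hypothesis is empty when $(1-\rho)\tau/\gamma>2R$.

Consider an audit of a cut $\ell$ at level $\tau'$, and put $\sigma'=\ell(x^*)/\tau'$. Either its run causes a dismissal, or its output $U'$ is nonnegative. In the second case, Lemma 4.2 shows that the new run satisfies

$$\Delta'(x^*)\ge U'+\ell(x^*)-\rho\tau'\ge(\sigma'-\rho)\tau'.$$

So, whatever happened before it started, this audit and its descendants produce a dismissal with probability at least $p(\sigma')$.

For the original run, put

$$y_{n,i}=\frac{q\lambda_{n,i}\ell_{n,i}(x^*)}{(1-\rho)\tau}.$$

An audit indexed by $(n,i,s)$ has $\sigma'=\rho^sy_{n,i}$. For triples omitted in step 1 we have $p(\rho^sy_{n,i})=0$, because either $\lambda_{n,i}=0$ or $\ell_{n,i}(x^*)\le2R<\tau_{n,i,s}$.

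Condition on the Poisson numbers, treat the audits in order, and then use (2.2). The probability of no dismissal is at most $e^{-A}$, where, by (4.1),

$$A=\frac1{qT}\sum_{n,i,s}a_s\,p(\rho^sy_{n,i})\ge\frac{\rho^2}{2qT}\sum_{n,i}(y_{n,i}-1)^+.$$

Let $I$ consist of the pairs $(n,i)$ with $i$ in the exceptional set $J$ of round $n$. Then $|I|\le qT$, and $y_{n,i}\le0$ outside $I$. Hence

$$\frac1{qT}\sum_{(n,i)\in I}(y_{n,i}-1)\ge\frac{\Delta(x^*)}{(1-\rho)\tau}-1\ge\frac{\sigma-1}{1-\rho}.$$

Since $p(\sigma)\le\rho$, it follows that

$$A\ge\frac{p(\sigma)}{1-\rho}\ge\frac{p(\sigma)}{1-p(\sigma)}\ge-\ln(1-p(\sigma)).$$

Thus $1-e^{-A}\ge p(\sigma)$. □

### 4.2. Convergence of iterates

**Theorem 4.4.** *Under Assumptions 3.2–3.4, and for every strategy of the Byzantine agents, Algorithm 2 returns a $\delta$-solution with probability at least $1-\zeta$.*

*Proof.* Call an epoch *good* if its main run has $U\le(\phi^*+\delta)/(2B)$, and *bad* otherwise. If some epoch is good, Lemma 4.1 shows that the output is a $\delta$-solution.

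In a bad epoch, Lemma 4.2 gives $\Delta(x^*)\ge(2-\rho)\tau_0$ for the main run. By Lemma 4.3, a dismissal then follows with conditional probability at least $p(2)=\rho^2/2$.

Let $N_j$ count the dismissals in the first $j$ epochs, and let $\mathcal B_j$ be the event that all these epochs are bad. Conditioning on the history up to the end of main run $j+1$ yields

$$\mathbb E\big[2^{-N_{j+1}}\mathbf 1_{\mathcal B_{j+1}}\big]\le\Big(1-\frac{\rho^2}4\Big)\mathbb E\big[2^{-N_j}\mathbf 1_{\mathcal B_j}\big].$$

Lemma 4.1 gives $N_K\le q$. Therefore $\mathbb P(\mathcal B_K)\le2^qe^{-\rho^2K/4}\le\zeta$. □

A vanishing regularization gives convergence to a single solution.

**Corollary 4.5.** *Let Assumptions 3.2 and 3.3 hold with $r=0$ and $\gamma<1$, and fix $x_0\in X_0$. For $j\ge1$, let $z_j$ be the output of Algorithm 2 for*

$$\phi_j=\phi+\frac Bj\|\cdot-x_0\|,\qquad\delta_j=\frac{BR}{j^2},\qquad\zeta_j=2^{-j},$$

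*with $2B$ in place of $B$ and tolerance $\epsilon_j\le\min\{\epsilon,\rho\delta_j/(16B\sqrt c)\}$. Then $z_j\to x^\dagger:=P_{X^*}(x_0)$ almost surely.*

*Proof.* By the Borel–Cantelli lemma, almost surely $z_j$ is a $\delta_j$-solution for $\phi_j$ for all large $j$. For such $j$, the point $u_j=P_X(z_j)$ satisfies $\|z_j-u_j\|\le\delta_j/(2B)$ and $\phi_j(u_j)\le\phi_j(x^\dagger)+\delta_j$. Since $\phi(u_j)\ge\phi^*$, we obtain

$$\phi(u_j)\le\phi^*+\frac{BR}j+\delta_j,\qquad\|u_j-x_0\|\le\|x^\dagger-x_0\|+\frac Rj.$$

Every cluster point of $\{u_j\}$ thus lies in $X^*$ and is at least as close to $x_0$ as $x^\dagger$ is. Hence it equals $x^\dagger$. □

The threshold cannot be raised, even with unlimited computation and communication.

**Theorem 4.6.** *Let $qc\ge m$ and $\delta<1/2$. No algorithm returns a $\delta$-solution with probability greater than $1/2$ on every instance satisfying Assumptions 3.2 and 3.3 with $k=B=R=1$ and $r=\epsilon=0$. In the nominal setting of Remark 3.6, the same holds when $2qc\ge m\ge2q$.*

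*Proof.* Take $X_0=[0,1]$ and $\phi(x)=-x$. Let agents $1,\dots,q$ answer according to $g(x)=x$, and all others according to $g\equiv0$.

If all agents are honest, then $X=\{0\}$, and (1.2) holds because $qc\ge m$. If agents $1,\dots,q$ are Byzantine, then $X=X_0$ and (1.2) is trivial. The server receives the same answers in both cases. But a $\delta$-solution lies in $[0,\delta]$ in the first case and in $[1-\delta,1]$ in the second.

For the nominal setting, use the same answers. In the first case, agents $1,\dots,2q$ hold $g(x)=x$, the others hold $0$, and agents $q+1,\dots,2q$ lie. In the second, all agents hold $0$ and the first $q$ lie. □

### 4.3. Rate analysis

An audit at level $\tau$ has cost proportional to $\tau^{-2}$. The condition $\|\lambda\|^2\le\omega$ makes the expected cost decrease from one generation of audits to the next.

**Theorem 4.7.** *Under Assumptions 3.2–3.4, the expected number of rounds of Algorithm 2 is at most*

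$$Q:=\frac{340\,(q+\ln(1/\zeta))\,cB^2R^2}{\rho^5\delta^2},\qquad\rho=\frac{1-\gamma}8.$$

*This bound holds for arbitrary replies, whether or not the rounds are regular.*

*Proof.* We have $\sum_sa_s\rho^{2s}=(1+\rho)/(1-\rho)\le(1-\rho)^{-2}$. Hence the levels $\tau'$ of the audits scheduled directly by $\mathrm{Check}(\tau)$ satisfy, conditionally on the run,

$$
\mathbb E\sum\frac1{\tau'^2}\le\sum_{n,i,s}\frac{a_s}{qT}\cdot\frac{q^2\lambda_{n,i}^2\rho^{2s}}{(1-\rho)^2\tau^2}\le\frac{\gamma}{(1-\rho)^4\tau^2}\le\frac{1-4\rho}{\tau^2}.\tag{4.2}
$$

The last step uses $\gamma=1-8\rho\le(1-4\rho)^2$ and $(1-\rho)^4\ge1-4\rho$.

For $\tau\le2R$, a run with accuracy $\rho\tau$ takes at most $C/\tau^2$ rounds, where $C=17cR^2/\rho^2$. We claim that this run and its check together take at most $C/(4\rho\tau^2)$ rounds in expectation. By downward induction on the level and (4.2), their expected cost is at most

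$$\frac C{\tau^2}+\frac C{4\rho}\cdot\frac{1-4\rho}{\tau^2}=\frac C{4\rho\tau^2}.$$

Taking $\tau=\tau_0$, one epoch costs at most $68cB^2R^2/(\rho^3\delta^2)$ in expectation. Finally, $K\le5(q+\ln(1/\zeta))/\rho^2$. □

**Remark 4.8.** The order $\delta^{-2}$ is optimal among dimension-free bounds, even without liars. Let $\chi$ be convex and $1$-Lipschitz with $\chi(0)=0$, and let $X_0$ be the product of the unit ball and $[-1,1]$. Put $\phi(w,t)=t$, and let all agents give identical exact replies for $g(w,t)=(\chi(w)-t)/\sqrt2$.

Then (1.2) holds with $c=2$, and a $\delta$-solution minimizes $\chi$ on the ball to within $3\delta$. In sufficiently high dimension this requires $\Omega(\delta^{-2})$ first-order queries, also for randomized methods [17, 18].

Sampling removes the factor $q$ from the workload of each agent.

**Corollary 4.9.** *Let Assumptions 3.2–3.4 hold, with $r+\sqrt c\,\epsilon\le\rho\delta/(20B)$. A sampled version of Algorithm 2 returns a $\delta$-solution with probability at least $1-2\zeta$, and the expected number of queries to each agent is*

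$$O\Big(\frac{cB^2R^2}{(1-\gamma)^7\delta^2}\,\ln\frac e\zeta\,\ln\frac Q\zeta\Big).$$

*Proof.* Put $\theta=(1-\gamma)/4$ and $N=\lceil2c\theta^{-2}\ln(86Q/\zeta)\rceil$. In each round, after choosing the query point $x$, draw $N$ agents independently and uniformly, and use their $N$ replies. Replace $m$, $c$, $q$ in the algorithms by

$$N,\qquad c'=\frac c{1-\theta},\qquad q'=\frac{(\gamma+\theta)N}c,$$

except that the original $q$ is kept in the numerator of $K$. The lemmas do not require $q'$ to be an integer. A dismissal applies to the agent who sent the audited reply.

The new parameters satisfy $\gamma'=(\gamma+\theta)/(1-\theta)$, $\rho'\ge\rho/2$ and $c'\le4c/3$. So Assumption 3.4 holds for them, and the proof of Theorem 4.7 bounds the expected number of rounds by $43Q$.

Apply (2.3), with $\mu=N/c$, to the number of Byzantine draws. When $\operatorname{dist}(x,X)>r$, apply it also to the sum of $(g_i^+(x)/\operatorname{dist}(x,X))^2$ over the honest draws. Call a sample *poor* if either deviation in (2.3) occurs. In each round this has conditional probability at most $\zeta/(43Q)$. Thus a poor sample ever occurs with probability at most $\zeta$.

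Until then, all rounds are regular, with $J$ the set of Byzantine draws, and no honest agent is dismissed. Halt the process at the first poor sample. Lemma 4.3 and its proof hold with "a dismissal or a halt" in place of "a dismissal". The proof of Theorem 4.4 then bounds by $\zeta$ the probability that there is no halt and all epochs are bad.

Each agent receives at most $43QN/m$ queries in expectation. The stated bound follows because $(q+\ln(1/\zeta))c/m\le\ln(e/\zeta)$. □

Dismissal is useless when the faults move between agents. Auditing every reply still works, at a higher cost.

**Theorem 4.10.** *Let Assumptions 3.2 and 3.3 hold with $H=\{1,\dots,m\}$, and let $2qc<m$. Suppose that in each round an adversary may replace any $q$ replies. Replace $c$ by the constant $\tilde c$ of Remark 3.6, also in $\omega$, $\gamma$ and $\rho$, and let Assumption 3.4 hold for these values. Then a deterministic method finds a $\delta$-solution in at most*

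$$\Big(2m\Big\lceil\frac{4\tilde cB^2R^2}{\rho^2\delta^2}\Big\rceil\Big)^{\lceil\ln(4BR/\delta)/(4\rho)\rceil}$$

*rounds.*

*Proof.* All rounds are regular by Remark 3.6. Put $b_j=2R(1-4\rho)^j$, and let $L$ be the first index with $b_L\le\delta/(2B)$. For $j\le L$, we construct a procedure $\mathcal P_j$ that takes any $\psi$ allowed in Algorithm 1 and returns $\hat x$ and $U$ with

$$\psi(\hat x)+\operatorname{dist}(\hat x,X)\le U\le\min_X\psi+b_j.\tag{4.3}$$

The procedure $\mathcal P_0$ returns any $\hat x\in X_0$ and $U=\psi(\hat x)+R$.

The procedure $\mathcal P_{j+1}$ runs Algorithm 1 with $\eta=4\rho b_j$. Before computing the weights in a round, it applies $\mathcal P_j$ to $-\ell$ for each received cut $\ell$. If the returned number is negative, it replaces that reply by $(0,0)$.

By (4.3), uncorrupted replies are kept, so rounds remain regular. Also by (4.3), every remaining cut is at most $b_j$ on $X$. Corrupted replies have total weight at most $q\omega=\gamma$ in each round, so $\Delta\le\gamma b_j$ on $X$. Since $\eta>2\rho\delta/B$ for $j<L$, Lemma 4.2 applies. Together with Lemma 4.1, it gives (4.3) with error $(\gamma+4\rho)b_j=b_{j+1}$.

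Apply $\mathcal P_L$ to $\phi/(2B)$. Every run has length at most $T=\lceil4\tilde cB^2R^2/(\rho\delta)^2\rceil$. The numbers of rounds therefore satisfy $M_0=0$ and $M_{j+1}\le T(1+mM_j)$. Hence $M_L\le(2mT)^L$, and $L\le\lceil\ln(4BR/\delta)/(4\rho)\rceil$. □

## 5. Examples

**Example 5.1 (trimming fails).** Let $m>2q$, $X_0=[0,1]^2$ and $\phi(x)=-x_1-ax_2$, where $a=q/(2m)$. Let $m-q$ honest agents hold $g_i(x)=x_1$. The unique solution is $(0,1)$, and $\gamma=q/(m-q)$ can be arbitrarily small.

Run the method of [1] from the origin, with exact subgradients and step sizes $\alpha_n\le1$. Suppose the current second coordinate is $0$. After the objective step it equals $a\alpha_n$, and each honest violation is at least $\alpha_n$. Let each Byzantine agent report the value $\alpha_n/2$ and the vector $(0,1)$. The averaged feasibility step then lowers the second coordinate by $q\alpha_n/(2m)=a\alpha_n$, back to $0$.

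The iterates thus stay at distance at least $1$ from the solution. Suppressing the steps of the $q$ most violated constraints does not help, since all of them are honest.

**Example 5.2 (no Slater point).** Let $g_i(x)=|\langle a_i,x\rangle-b_i|$ with $\|a_i\|=1$, and let $X_0$ be a ball centred at a solution of the honest equations. Let $\sigma$ be the smallest positive singular value of their matrix. Projection onto their solution space maps $X_0$ into itself, so (1.2) holds with $c=m/\sigma^2$.

Algorithm 2 therefore minimizes any convex $\phi$ over $X$ whenever $q<\sigma^2$. The solution space may have any dimension, and no two agents need to hold the same equation.

**Example 5.3 (approximate redundancy).** Let $X_0\subset\mathbb R^2$ be the disc of radius $2$ about the origin. Let $n=m-q$ honest agents hold $g_i(x)=\langle a_i,x\rangle-1$, where the unit vectors $a_i$ are equally spaced. None of these constraints is implied by the others. Put $r=128\pi^2q^2/n^2$, and suppose that $r\le1/32$.

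If $x\in X_0$ and $t=\operatorname{dist}(x,X)>r$, then $t\le1$ and $\|x\|\ge1+t$. At least $8q$ of the $a_i$ make an angle at most $\sqrt{r/2}$ with $x$. For each of them,

$$g_i(x)\ge(1+t)(1-r/4)-1\ge t/2.$$

So Assumption 3.3 holds with $c=m/(2q)$, that is, with $\gamma=1/2$. With exact subgradients, Algorithm 2 reaches accuracy $\delta=128Br=O(Bq^2/m^2)$, which is quadratic in the fraction of liars.

## 6. Conclusions

The regularity condition used to analyse distributed feasibility steps also determines how many agents may lie. Over the class defined by (1.2), arbitrary accuracy is attainable exactly when $qcD^2<m$. Throughout this range, it is attained with approximate subgradients at the optimal dimension-free order $\delta^{-2}$.

We do not know whether the factor $q$ or the power of $1-\gamma$ in Theorem 4.7 is necessary. It also remains open whether moving faults admit a dimension-free bound that is polynomial in $1/\delta$.
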